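\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]

\title{Justifying $G$-computation without a graph:\\
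A complete criterion for stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The use of $G$-computation to evaluate a dynamic treatment strategy rests on \emph{stability}, a property that is usually deduced from assumptions about unobserved variables. Dawid and Didelez observed that natural assumptions of this kind need not fit into an influence diagram, and that valid deductions can escape the axioms of conditional independence. For unrestricted assumptions the deduction problem is undecidable. We solve it for all \emph{sequential} assumptions, each of which restricts how one variable depends on its whole past. There may be several for each variable, specific to a regime or not, together with positivity and determinism conditions. Stability, or any other conditional independence, follows if and only if it can be proved by exchanging noise between two independent runs of the process, and this can be checked in one finite model. When the assumptions exclude only unobserved influences, the check takes polynomial time and is necessary and sufficient for identifiability by any method. In general it is PSPACE-hard. In particular, implication from two Bayesian networks, known to be undecidable, becomes PSPACE-complete when the networks share an ordering.

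\medskip\noindent
\textbf{Keywords and phrases:} Causal inference, Conditional independence, $G$-computation, Implication problem, Influence diagram, Positivity, Stability.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose a clinic wishes to know how its patients would fare under a new rule for adjusting their medication, and has only its records of past practice to go on. The doctors who produced those records may have acted on impressions that were never written down. Whether the records can still answer the question depends on what we are prepared to assume about such unrecorded variables, and on what follows from those assumptions.

Dawid and Didelez (2010), henceforth DD, treat this as a problem of relating two regimes, one observational and one interventional. If each recorded covariate has the same distribution in both, given the recorded past, they say that the problem exhibits \emph{simple stability}. The $G$-computation algorithm of Robins (1986) then gives the consequence of the new rule. DD describe two routes from assumptions about unobserved variables to stability. The first, \emph{sequential randomization}, can be followed on an influence diagram (ID). The second, \emph{sequential irrelevance}, cannot: it places two separate restrictions on the same variable, and its proof uses a positivity condition in a way that neither diagrams nor the usual axioms capture (DD, \S\S6.2.2 and 7.2.2). Dawid and Constantinou (2014) later found that, for discrete variables, a version of this second argument works without positivity. Further routes are given by Robins (1997).

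Each of these results has its own proof, and none says what other routes there may be. The question we address is: given any list of assumptions of this general kind, does stability follow? We obtain three answers.

\begin{enumerate}
\item There is a necessary and sufficient condition, which can be checked in a single finite model (Theorem~\ref{thm:main}). It applies to every conditional independence conclusion, and extends to variables with densities (Theorem~\ref{thm:dens}).
\item If, as in all the conditions of DD's \S6, the assumptions leave the influence of the recorded past unrestricted, the condition reduces to one pass through the variables. When this check fails, no method can identify the consequence (Theorem~\ref{thm:ident}).
\item Otherwise the problem is PSPACE-hard, even for two IDs and one action. So no efficient graphical test can replace our criterion unless $\mathrm P=\mathrm{PSPACE}$ (Theorem~\ref{thm:pspace}).
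\end{enumerate}

\subsection{Conditional independence}

Our question is an instance of the \emph{implication problem} for conditional independence (Dawid, 1979), extended to allow a non-random regime indicator (Constantinou and Dawid, 2017). For a \emph{recursive} collection, which has one statement per variable, the problem is solved by $d$-separation or moralization (Geiger, Verma and Pearl, 1990; Lauritzen et al., 1990). The other classical solved cases are those of marginal statements and of statements involving all the variables (Geiger and Pearl, 1993). The general problem is undecidable (K\"uhne and Yashfe, 2022; Li, 2023). Indeed Li (2024) shows that no algorithm can decide whether a statement holds for every discrete distribution that is Markov with respect to each of two given directed acyclic graphs.

In a sequential problem, however, all the assumptions refer to one ordering. We show that this restores decidability, however many statements are made about each variable. If every configuration had positive probability, the statements about a variable could simply be merged by intersecting their conditioning sets. But that is hard to defend for unobserved variables. A doctor's private notes and a patient's true state, for example, may have some components exactly in common.

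Our proof draws on three older ideas. The finite model is a relative of the `chase' of database theory (Maier, Mendelzon and Sagiv, 1979). It groups histories into classes, as in a staged tree (Smith and Anderson, 2008). And swapping parts of two independent realizations is a familiar device for Markov fields (van den Berg, 1993).

\subsection{Overview}

In \S\ref{sec:multi} we recall the decision problem, and in \S\ref{sec:assume} we describe the assumptions and conclusions to be considered. Section~\ref{sec:exchange} states and proves the general criterion. We specialize it in \S\ref{sec:ident} to obtain a complete test of identifiability. Section~\ref{sec:limits} determines the difficulty of the general problem, using a combinatorial lemma proved in the Appendix.

\section{A multistage decision problem}
\label{sec:multi}

Let $X_1,\ldots,X_n$ be the domain variables, in a fixed order, and write $\pre(v)=\{1,\ldots,v-1\}$. Except in \S\ref{sec:dens} all variables are discrete. Their state spaces are not specified in advance. A non-random indicator $\sigma$ ranges over a finite set $\cS$ of \emph{regimes}, and a \emph{model} is a family $(P_s:s\in\cS)$ of joint distributions.

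A \emph{situation} at $v$ is a pair $(s,h)$, where $h$ is a value of $X_{\pre(v)}$ having positive probability under $s$. We then say that $h$ is \emph{possible} under $s$, and write $p_v(\cdot\mid h;s)$ for the conditional distribution of $X_v$.

In the problem studied by DD, $\cS=\{o,e\}$, where $o$ is the observational regime and $e$ a treatment strategy. The indices are divided into covariates $\cL$, actions $\cA$ and unobserved variables $\cU$. The last variable is a covariate, the response $Y$, and the \emph{consequence} of $e$ is $\mathrm E\{k(Y);e\}$ for a given function $k$. Write $\obs(v)=\pre(v)\setminus\cU$ for the observed past. The following are the \emph{standing conditions}.

\begin{condition}[Extended stability]\label{c:es}
$X_v\cip\sigma\mid X_{\pre(v)}$ for $v\notin\cA$.
\end{condition}

\begin{condition}[Control strategy]\label{c:control}
$X_v\cip X_{\pre(v)\cap\,\cU}\mid(X_{\obs(v)};\sigma=e)$ for $v\in\cA$.
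\end{condition}

\begin{condition}[Extended positivity]\label{c:pos}
$P_e\ll P_o$.
\end{condition}

\noindent What we should like to deduce is \emph{simple stability}:
\begin{equation}\label{eq:stab}
X_v\cip\sigma\mid X_{\obs(v)}\qquad(v\in\cL).
\end{equation}
As in DD, independence of $\sigma$ means that the conditional distributions agree across those regimes in which the conditioning event is possible. Given \eqref{eq:stab} and positivity, the distribution of the observed variables under $e$ is the product of the observational conditional distributions for the covariates and the known ones for the actions. This is the $G$-computation formula.

DD state their conditions for batches $(L_i,U_i)$ of variables arising between successive actions. By the chain rule these are equivalent to conditions on single variables, if we list the members of $L_i$ before those of $U_i$.

\section{Assumptions and conclusions}
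\label{sec:assume}

We now return to a general set $\cS$. The standing conditions are not imposed unless we say so.

\subsection{Sequential assumptions}

\begin{definition}
Let $s,s'\in\cS$, possibly equal, and let $Q\subseteq\pre(v)$. A \emph{sequential assumption} is a statement of one of the following kinds.
\begin{description}
\item[Equality, $\Eq(v,Q,s,s')$:] $p_v(\cdot\mid h;s)=p_v(\cdot\mid h';s')$ for all situations $(s,h)$, $(s',h')$ at $v$ with $h_Q=h'_Q$.
\item[Domination, $\Dom(v,Q,s,s')$:] $p_v(\cdot\mid h;s)\ll p_v(\cdot\mid h';s')$ for all such pairs of situations.
\item[Determinism, $\Det(v,s)$:] $p_v(\cdot\mid h;s)$ is degenerate for every situation $(s,h)$ at $v$.
\end{description}
\end{definition}

Let $R=\pre(v)\setminus Q$. Then $\Eq(v,Q,s,s)$ says that $X_v\cip X_R\mid(X_Q;\sigma=s)$, while the list of $\Eq(v,Q,s,s')$ over all pairs $(s,s')$ says that $X_v\cip(X_R,\sigma)\mid X_Q$. So any number of IDs with a common ordering can be expressed, including arrows that are absent in some regimes only. The same goes for Conditions~\ref{c:es} and~\ref{c:control}, sequential randomization and sequential irrelevance.

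By induction on $v$, Condition~\ref{c:pos} is equivalent to $\Dom(v,\pre(v),e,o)$ for all $v$, and we shall represent it in this way. The assumption $\Dom(v,\emptyset,o,o)$ says that the set of values $X_v$ can take under $o$ does not depend on the past. Determinism describes a non-randomized strategy.

\subsection{Conclusions}

A conclusion need not respect the ordering, and need not mention all the variables. It is specified by disjoint sets of indices $I,J,C$ and regimes $s_0,s_1$, possibly equal. Write $a,b,c$ for values of $X_I,X_J,X_C$. The conclusion $\Gamma(I,J,C;s_0,s_1)$ asserts that
\[
p(a\mid b,c\,;s_0)=p(a\mid b',c\,;s_1)
\]
whenever both conditioning events are possible. Equivalently,
\begin{equation}\label{eq:cross}
p(a,b,c\,;s_0)\,p(a',b',c\,;s_1)=p(a',b,c\,;s_0)\,p(a,b',c\,;s_1)
\end{equation}
for all $a,a',b,b',c$. (To recover the first form, sum over $a'$.)

The statements $X_I\cip X_J\mid(X_C,\sigma)$ and $X_I\cip(X_J,\sigma)\mid X_C$ are finite conjunctions of such conclusions. In particular, simple stability is $\Gamma(\{v\},\emptyset,\obs(v);o,e)$ for each $v\in\cL$. A finite list $\Sigma$ of sequential assumptions \emph{entails} $\Gamma$ if $\Gamma$ holds in every model of $\Sigma$, whatever the state spaces.

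\section{The exchange criterion}
\label{sec:exchange}

Equation \eqref{eq:cross} concerns two independent patients, one in each regime, who happen to agree on $X_C$. Imagine that each variable of each patient is generated from the past by its own source of noise. Exchanging some of these sources between the patients leaves their joint distribution unaltered. If doing so always interchanges their values of $X_I$, and leaves $X_J$ and $X_C$ as they were, then \eqref{eq:cross} follows. We shall show that every valid deduction has this form.

\subsection{The canonical model}

Fix $\Sigma$ and $\Gamma=\Gamma(I,J,C;s_0,s_1)$. For $v=1,\ldots,n$ in turn we construct a finite set $\cX_v$ of \emph{symbols}, and for each regime a set $\cH_s^v\subseteq\cX_1\times\cdots\times\cX_v$ of \emph{formal histories}. For each $s\in\cS$ and $\eps\in\{0,1\}^n$ we also construct a \emph{run} $x(s,\eps)$, a sequence of symbols whose first $v$ terms lie in $\cH^v_s$. The bit $\eps_v$ says which patient's noise is used at $v$. The two \emph{base runs} are
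\[
x^0=x(s_0,\zero),\qquad x^1=x(s_1,\one).
\]
Each $\cH_s^0$ consists of the empty history. At level $v$, call $(s,h)$ a \emph{formal situation} if $h\in\cH_s^{v-1}$, and proceed as follows.

\begin{enumerate}
\item \emph{Cells.} Link the formal situations $(s,h)$ and $(s',h')$ if $\Sigma$ contains some $\Eq(v,Q,s,s')$ with $h_Q=h'_Q$. The connected components are the \emph{cells}. Each cell $\kappa$ owns two \emph{tokens}, $(\kappa,0)$ and $(\kappa,1)$.

\item \emph{Availability.} Draw an arrow from the cell of $(s,h)$ to the cell of $(s',h')$ if $\Sigma$ contains some $\Dom(v,Q,s,s')$ with $h_Q=h'_Q$. The tokens of $\kappa$ are \emph{available} at $\kappa$, and at every cell that can be reached from $\kappa$ along arrows.

\item \emph{Gluing.}
\begin{enumerate}
\item If $v\in C$, glue $(\kappa^0,0)$ to $(\kappa^1,1)$, where $\kappa^j$ is the cell of $(s_j,x^j_{\pre(v)})$.
\item If $\Sigma$ contains $\Det(v,s)$, and $\kappa$ contains a formal situation with regime $s$, glue together all the tokens available at $\kappa$.
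\end{enumerate}
The symbols in $\cX_v$ are the classes $[\tau]$ of tokens under the equivalence relation so generated.

\item \emph{Extension.} Let $\cH_s^v$ consist of all $(h,[\tau])$ with $h\in\cH_s^{v-1}$ and $\tau$ available at the cell of $(s,h)$. Put $x_v(s,\eps)=[(\kappa,\eps_v)]$, where $\kappa$ is the cell of $(s,x_{\pre(v)}(s,\eps))$.
\end{enumerate}

\noindent Step 3(a) ensures that $x^0_C=x^1_C$.

\begin{definition}
A vector $\eps\in\{0,1\}^n$ is an \emph{exchange} if the runs $y^0=x(s_0,\eps)$ and $y^1=x(s_1,\one-\eps)$ satisfy
\[
y^0_I=x^1_I,\qquad y^1_I=x^0_I,\qquad
y^0_{J\cup C}=x^0_{J\cup C},\qquad y^1_{J\cup C}=x^1_{J\cup C}.
\]
\end{definition}

\subsection{Soundness and completeness}

\begin{theorem}\label{thm:main}
A finite list $\Sigma$ of sequential assumptions entails a conclusion $\Gamma$ if and only if there is an exchange. If there is none, $\Gamma$ fails in a model of $\Sigma$ with the finite state spaces $(\cX_v)$. In particular, entailment is decidable.
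\end{theorem}

\begin{proof}
\emph{Sufficiency.} Take any model of $\Sigma$. Enumerate the states of $X_v$. For a distribution $q$ on them and $\xi\in(0,1)$, let $g_v(q,\xi)$ be the first state at which the cumulative probability reaches $\xi$. This state always lies in the support of $q$, and it has distribution $q$ when $\xi$ is uniform.

Let $\xi_v^0,\xi_v^1$ $(v=1,\ldots,n)$ be independent uniform variables. For every $s$ and $\eps$, define $Z=Z(s,\eps)$ recursively by
\[
Z_v=g_v\bigl(p_v(\cdot\mid Z_{\pre(v)};s),\,\xi_v^{\eps_v}\bigr).
\]
Then $Z(s,\eps)$ has distribution $P_s$. Moreover $Z(s_0,\eps)$ and $Z(s_1,\one-\eps)$ are independent, since they use disjoint sets of the $\xi$'s.

Fix values of the $\xi$'s for which
\begin{equation}\label{eq:agree}
Z_C(s_0,\zero)=Z_C(s_1,\one).
\end{equation}
We claim that there is a map $\phi$, taking each symbol in $\cX_v$ to a state of $X_v$, such that:
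\begin{enumerate}
\item[(i)] $\phi$ takes each member of $\cH_s^v$ to a history that is possible under $s$;
\item[(ii)] $\phi(x_v(s,\eps))=Z_v(s,\eps)$ for all $s$ and $\eps$.
\end{enumerate}

Suppose $\phi$ has been defined below level $v$. By (i), each formal situation $(s,h)$ at $v$ yields a situation $(s,\phi(h))$. Since $h_Q=h'_Q$ implies $\phi(h)_Q=\phi(h')_Q$, the equality assumptions show that $p_v(\cdot\mid\phi(h);s)$ is the same throughout a cell $\kappa$. Call it $q_\kappa$. Likewise the domination assumptions give $q_\kappa\ll q_{\kappa'}$ whenever there is an arrow from $\kappa$ to $\kappa'$.

Send the token $(\kappa,j)$ to $g_v(q_\kappa,\xi_v^j)$. Every token available at $\kappa$ is then sent into the support of $q_\kappa$, and the token used by the run $x(s,\eps)$ is sent to $Z_v(s,\eps)$. Tokens glued in step 3(a) have the same image by \eqref{eq:agree}. Those glued in step 3(b) have the same image because $q_\kappa$ is degenerate. So $\phi$ is well defined on $\cX_v$, and (i) and (ii) hold at level $v$. This proves the claim.

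Now let $\eps$ be an exchange. Suppose that the $(I,J,C)$-coordinates of $Z(s_0,\zero)$ and $Z(s_1,\one)$ are $(a,b,c)$ and $(a',b',c)$. Then \eqref{eq:agree} holds, so by (ii) the corresponding coordinates of $Z(s_0,\eps)$ and $Z(s_1,\one-\eps)$ are $(a',b,c)$ and $(a,b',c)$. On taking probabilities, we find that the left-hand side of \eqref{eq:cross} is at most the right-hand side. Interchanging $a$ and $a'$ gives the reverse inequality.

\medskip
\emph{Necessity.} For $\lambda\in(0,1)^n$ and $\delta\in[0,1)$, define a model with state spaces $(\cX_v)$ as follows. In a formal situation belonging to the cell $\kappa$:
\begin{itemize}
\item with probability $1-\delta$, draw a bit $j$, equal to $1$ with probability $\lambda_v$, and put $X_v=[(\kappa,j)]$;
\item with probability $\delta$, put $X_v=[\tau]$, with $\tau$ uniform over the tokens available at $\kappa$.
\end{itemize}
When $\delta>0$, the histories possible under $s$ are exactly the formal ones. Steps 1, 2 and 3(b) then ensure that the equality, domination and determinism assumptions hold.

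Suppose that all these models with $\delta>0$ satisfy \eqref{eq:cross}. By continuity so do those with $\delta=0$. For these, $P_s$ is the distribution of $x(s,\eps)$ when the $\eps_v$ are independent Bernoulli$(\lambda_v)$ variables.

Take $(a,b,c)$ from $x^0$ and $(a',b',c)$ from $x^1$. Put $z_v=\lambda_v/(1-\lambda_v)$, and divide \eqref{eq:cross} by $\prod_v(1-\lambda_v)^2$. We obtain
\begin{equation}\label{eq:poly}
\sum_{(\eps,\eps')\in T}\ \prod_v z_v^{\eps_v+\eps'_v}
=\sum_{(\eps,\eps')\in T'}\ \prod_v z_v^{\eps_v+\eps'_v}.
\end{equation}
Here $T$ is the set of pairs for which $x(s_0,\eps)$ shows $(a,b,c)$ and $x(s_1,\eps')$ shows $(a',b',c)$, and $T'$ is the same with $a$ and $a'$ interchanged.

Since \eqref{eq:poly} holds for all positive $z$, it is an identity of polynomials. Now $(\zero,\one)\in T$, so the monomial $z_1\cdots z_n$ has a positive coefficient on the left. Hence $T'$ contains a pair with $\eps+\eps'=\one$, and this $\eps$ is an exchange.

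Finally, the construction is finite, and there are only $2^n$ vectors to try.
\end{proof}

The noise variables are only a device of the proof. We have not assumed that a real patient has responses under more than one regime.

\begin{example}\label{ex:dc}
Take the variables $(U,A,Y)$. Assume extended stability, that $e$ is a control strategy, and that $Y\cip U\mid(A;\sigma=e)$. We do not assume positivity. Consider the conclusion $Y\cip\sigma\mid A$, with $s_0=o$ and $s_1=e$.

The base runs begin $(u_0,a)$ and $(u_1,a)$, say. Under $e$ there is only one cell at $A$, so $(u_0,a)$ is also a formal history under $e$. At $Y$, extended stability links $(o,u_0,a)$ to $(e,u_0,a)$, and irrelevance links this to $(e,u_1,a)$. The two base runs therefore enter the same cell, and $\eps=(0,0,1)$ is an exchange. This recovers the one-stage case of the result of Dawid and Constantinou (2014).
\end{example}

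\subsection{Continuous variables}
\label{sec:dens}

Theorem~\ref{thm:main} does not extend to arbitrary distributions. In Example~\ref{ex:dc}, let $U$ be uniform on $(0,1)$. Let $A=U$ under $o$, let $A$ be an independent uniform variable under $e$, and let $Y$ indicate whether $A=U$. The assumptions hold, but stability fails (compare Dawid and Constantinou, 2014).

The obstacle is the singularity of $P_o$. Call a model \emph{dominated} if every $P_s$ has a density with respect to one product of $\sigma$-finite measures $\mu_1\times\cdots\times\mu_n$. Fix measurable versions $p_v(\cdot\mid h;s)$ of the conditional densities, each integrating to one. Call $h$ possible if their product along $h$ is positive. We require equality and domination of the conditional distributions only for histories outside a null set.

\begin{theorem}\label{thm:dens}
Suppose $\Sigma$ contains no determinism assumption. Then \eqref{eq:cross} holds almost everywhere in every dominated model of $\Sigma$ if and only if there is an exchange.
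\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main}. For sufficiency, let $\phi$ range over all assignments of states to symbols, with a reference measure having one factor $\mu_v$ for each symbol in $\cX_v$. For each token $\tau$ at level $v$, choose a representative $(s_\tau,h_\tau)$ of the cell that owns it, and put
\[
\Lambda(\phi)=\prod_v\prod_\tau p_v\bigl(\phi[\tau]\bigm|\phi(h_\tau);s_\tau\bigr).
\]

We first show that, up to a null set, $\Lambda$ does not depend on the representatives. Consider those $\phi$ with $\Lambda(\phi)>0$, and suppose inductively that almost all of them take every formal situation at $v$ to a situation. A formal history contains one symbol for each variable, so almost all of them also avoid the exceptional histories. The conditional densities at $v$ then agree $\mu_v$-almost everywhere within each cell, and are dominated along arrows. By Fubini's theorem these relations hold, for almost all such $\phi$, at each of the values $\phi[\tau]$. So the factors at level $v$ are unaffected by a change of representatives. Also every available token has positive conditional density, which continues the induction. Thus any two versions of $\Lambda$ agree almost everywhere on the set where either is positive.

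Now let $\eps$ be $\zero$ or an exchange, and consider the runs $x(s_0,\eps)$ and $x(s_1,\one-\eps)$. At every level they use different tokens, since their bits differ. At a level in $C$ they both show the glued symbol, and so use exactly its two tokens. Every other symbol consists of a single token.

Represent each token used by these runs by the formal situation in which it is used. Integrate out the unused symbols, working backwards from level $n$; each contributes a factor one. What remains is $p(z;s_0)\,p(z';s_1)$, where $z$ and $z'$ are the images of the two runs, and share just their $C$-coordinates.

Hence the marginal density of $\Lambda$ for
\[
(a,b,c,a',b')=\phi(x^0_I,x^0_J,x^0_C,x^1_I,x^1_J)
\]
is the left-hand side of \eqref{eq:cross} when computed with $\eps=\zero$, and the right-hand side when computed with an exchange. By Tonelli's theorem the two agree almost everywhere.
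\end{proof}

\section{Complete identifiability}
\label{sec:ident}

We return to the discrete problem of \S\ref{sec:multi}, with $\cS=\{o,e\}$.

\subsection{Exclusions}

Sequential randomization and sequential irrelevance both discard unobserved variables while conditioning on the whole observed past. The following is the general assumption of that type.

\begin{definition}
An \emph{exclusion} for $v$ is an assumption $\Eq(v,\obs(v)\cup W,s,s')$ with $W\subseteq\pre(v)\cap\cU$, where $s=s'=o$ if $v$ is an action. We say that the exclusion \emph{retains} $W$.
\end{definition}

In this section $\Sigma$ consists of the standing conditions and any number of exclusions. Let $\mathcal W_v$ consist of $\pre(v)\cap\cU$ and all the sets retained by exclusions for $v$.

A \emph{strategy} $\pi$ specifies a distribution for each action given each value of its observed past. A model \emph{follows} $\pi$ if these are its conditional distributions in all situations under $e$.

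\begin{definition}
Consequences are \emph{identifiable} under $\Sigma$ if any two models of $\Sigma$ that follow the same strategy, and give the observed variables the same distribution under $o$, give $Y$ the same distribution under $e$.
\end{definition}

\subsection{A simple check}

\begin{algorithm}\label{alg}
Visit $v=1,\ldots,n$ in order. Maintain a partition of the unobserved indices visited so far into \emph{blocks}, some of them \emph{marked}, and a set $K(u)$ for each such index $u$. Write $\langle W\rangle$ for the union of the current blocks that meet $\bigcup_{u\in W}K(u)$. On reaching $v$, compute
\[
M_v=\bigcap_{W\in\mathcal W_v}\langle W\rangle .
\]
\begin{itemize}
\item If $v\in\cU$, put $K(v)=M_v\cup\{v\}$, and create an unmarked block $\{v\}$.
\item If $v\in\cA$, mark every block in $M_v$.
\item If $v\in\cL$ and $M_v$ contains a marked block, stop and \emph{fail}. If $v\in\cL$ and it contains none, merge the blocks in $M_v$ into one.
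\end{itemize}
The algorithm \emph{succeeds} if it never fails.
\end{algorithm}

Informally, $M_v$ lists the hidden sources of noise that can reach $X_v$ through every one of its retained sets. Blocks are merged because observing a covariate can make one source recoverable from another. The algorithm clearly runs in polynomial time.

\begin{theorem}\label{thm:ident}
Let $\Sigma$ consist of Conditions~\ref{c:es}--\ref{c:pos} and any list of exclusions. The following are equivalent.
\begin{enumerate}
\item[(a)] Consequences are identifiable under $\Sigma$.
\item[(b)] $\Sigma$ entails simple stability.
\item[(c)] Algorithm~\ref{alg} succeeds.
\end{enumerate}
When they hold, consequences are given by $G$-computation.
\end{theorem}

\begin{proof}
That (b) implies (a), by way of $G$-computation, was noted in \S\ref{sec:multi}.

\medskip
\emph{(a) implies (b).} Take a model of $\Sigma$ in which simple stability fails. Let $\pi$ agree with its regime $e$ on those observed histories that are possible under $e$. On other observed histories that are possible under $o$, let $\pi$ be the observational conditional distribution of the action. Elsewhere it is arbitrary.

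Construct a second model in which the unobserved variables are constant, and the observed variables have the same distribution under $o$ as before. Under $e$, generate the actions by $\pi$, and the covariates by their observational conditional distributions. Every history so generated is possible under $o$. This follows by induction, using at each action either positivity in the first model or the definition of $\pi$. So the second model is well defined, and it satisfies both $\Sigma$ and simple stability.

Since only one of the two models is stable, they give the observed variables different distributions under $e$. Now replace $Y$ in both models by $(X_{\obs(n)},Y)$. This preserves $\Sigma$, because every assumption about $Y$ conditions on $X_{\obs(n)}$. Thus (a) fails.

\medskip
\emph{(b) is equivalent to (c).} Let $v$ be a covariate that the algorithm reaches without having failed. By Theorem~\ref{thm:main} it is enough to show that $\Gamma(\{v\},\emptyset,\obs(v);o,e)$ has an exchange if and only if $M_v$ contains no marked block.

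In the canonical model for this conclusion, call a formal history of length $m<v$ \emph{central} if it agrees with the base runs at every observed index. Let $B_m$ be the set of $0$--$1$ labellings $\beta$ of the unobserved indices up to $m$ that are constant on the blocks present after step $m$. We show by induction on $m$ that:
\begin{enumerate}
\item[(i)] $\cH_o^m$ and $\cH_e^m$ have the same central histories, and these can be listed as $h(\beta)$, $\beta\in B_m$;
\item[(ii)] for $u\in\cU$, $h_u(\beta)=h_u(\beta')$ if and only if $\beta=\beta'$ on $K(u)$;
\item[(iii)] if a run $x(s,\eps)$ is central up to $m$, then $\eps$ restricts to some $\beta\in B_m$, and the run begins with $h(\beta)$.
\end{enumerate}

These are trivial for $m=0$. Suppose that they hold for $m-1$, where $m\le v$. Then the base runs begin with $h(\zero)$ and $h(\one)$.

We first find the cells at level $m$. Every equality assumption conditions on $\obs(m)$, so a cell containing one central history contains only central histories. By (ii), $h(\beta)$ and $h(\beta')$ agree on $W$ exactly when $\beta=\beta'$ on $\langle W\rangle$. Thus no link alters $\beta$ on $M_m$, while the label of any single block outside $M_m$ can be changed along some link.

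If $m$ is not an action, extended stability also links $(o,h)$ to $(e,h)$. The cell of $(s,h(\beta))$ can then be written $\kappa(\beta)$, where $\kappa(\beta)=\kappa(\beta')$ exactly when $\beta=\beta'$ on $M_m$. All arrows at this level are loops, so only a cell's own tokens are available. If $m$ is an action, the same description of the cells holds under $o$, while under $e$ all the central histories lie in one further cell $\kappa_e$.

For $m<v$ there are now three cases.
\begin{itemize}
\item If $m\in\cU$, nothing is glued, and $h(\beta)$ has the two extensions $(\kappa(\beta),0)$ and $(\kappa(\beta),1)$. We label these by $\beta_m=0,1$. This gives (i)--(iii), with $K(m)=M_m\cup\{m\}$.

\item If $m\in\cL$, the central symbol is $\{(\kappa(\zero),0),(\kappa(\one),1)\}$. It is available after $h(\beta)$ exactly when $\beta$ is constant on $M_m$, which matches the merging of blocks. A run remains central exactly when its bits are constant on $M_m\cup\{m\}$.

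\item If $m\in\cA$, the central symbol is $\{(\kappa(\zero),0),(\kappa_e,1)\}$. Its second token is available after every central history under $e$, and hence, by positivity, under $o$. A run under $o$ remains central exactly when its bits vanish on $M_m\cup\{m\}$. A run under $e$ does so exactly when its $m$th bit is $1$.
\end{itemize}
This completes the induction.

At level $v$ nothing is glued, so $x^0_v=(\kappa(\zero),0)$ and $x^1_v=(\kappa(\one),1)$. Collecting the conditions on $x(o,\eps)$ and $x(e,\one-\eps)$, we see that $\eps$ is an exchange if and only if it is
\begin{itemize}
\item constant on $M_m\cup\{m\}$ for each covariate $m<v$;
\item zero on $M_m\cup\{m\}$ for each action $m<v$; and
\item one on $M_v\cup\{v\}$.
\end{itemize}
On the unobserved indices, the first two conditions say that $\eps$ is constant on each block and zero on the marked blocks. So all three can be met exactly when $M_v$ contains no marked block.
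\end{proof}

\subsection{Examples}

Under sequential randomization $M_v$ is empty for every action, and under sequential irrelevance it is empty for every covariate. In either case the algorithm succeeds at once.

The proof shows that, whenever it succeeds, a single exchange serves for every covariate. Each patient keeps the noise of the actions and of the marked variables, and all the rest is swapped. In this sense every deduction of stability from exclusions is a mixture of DD's two arguments. But it is the sources of noise that are divided between them, and the division need not be visible in any one diagram.

\begin{example}\label{ex:reports}
Let $U_1,U_2,U_3$ be independent unobserved features of a patient. An unrecorded report $U_4$ is based on $(U_1,U_2)$, and another, $U_5$, on $(U_2,U_3)$. Suppose that either report alone would account for the doctor's choice of $A$, so that there are two exclusions for $A$, retaining $\{U_4\}$ and $\{U_5\}$. The response $Y$ depends on $(U_1,U_3,A)$.

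An ID that uses only one of the exclusions for $A$ leaves a back-door path open. Nor may we delete both arrows into $A$, since the doctor could be using a value of $U_2$ that appears in both reports. The algorithm gives $M_A=\{U_2\}$ and $M_Y=\{U_1,U_3\}$, and succeeds.

Now insert before $A$ a covariate $L$ depending on $(U_1,U_3)$, which joins the conditioning sets for $A$ and $Y$. The blocks $\{U_1\}$ and $\{U_3\}$ merge, $M_A$ becomes $\{U_1,U_2,U_3\}$, and the algorithm fails. For a counterexample, take $U_1,U_3$ to be fair bits, with $U_4=U_1$, $U_5=U_3$, $L=U_1+U_3 \bmod 2$ and $Y=U_1$, and let $A$ under $o$ be a noisy copy of $U_1$.
\end{example}

\section{The limits of graphical methods}
\label{sec:limits}

Once assumptions may also discard observed variables, no check as simple as Algorithm~\ref{alg} can be expected.

\subsection{A family of problems}

Let $\cF=\{F_1,\ldots,F_r\}$, $r\ge2$, be a family of non-empty subsets of $\{1,\ldots,m\}$ that covers this set and forms a connected hypergraph. A \emph{flip} takes a vector in $\{0,1\}^m$ that is constant on some $F_j$, and reverses its bits on $F_j$. Call $\cF$ \emph{passable} if some sequence of flips leads from $\zero$ to $\one$.

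Consider the variables
\[
U_1,\ldots,U_m,\ L_1,\ldots,L_r,\ Y_1,\ldots,Y_{r-1},\ A,\ Y_r=Y,
\]
of which only $L=(L_1,\ldots,L_r)$, $A$ and $Y$ are observed. We define two IDs. In both, the $U_i$ have no parents, $L_j$ has parents $(U_i:i\in F_j)$, and $A$ has parents $\sigma$ and $U_1$. In the first, $\mathcal D$, the parents of $Y_j$ are
\[
Q_j=\{L_j\}\cup\{U_i:i\notin F_j\}.
\]
The second, $\mathcal D'$, differs only in that $Y_j$ has the single parent $Y_{j-1}$ for $j\ge2$.

\begin{lemma}\label{lem:flip}
The diagrams $\mathcal D$ and $\mathcal D'$, together with the standing conditions, entail simple stability if and only if $\cF$ is passable. With $A$ and $\sigma$ deleted, the two diagrams entail $Y\cip U_1\mid L$ if and only if $\cF$ is passable.
\end{lemma}

\begin{proof}
Suppose $\cF$ is not passable. Let the $U_i$ be fair bits. Let $L_j$ equal $U_{F_j}$ unless that vector is constant, in which case $L_j=*$. Let every $Y_j$ indicate whether $U$ can be reached from $\zero$ by flips. The variables in $Q_j$ determine $U$ up to a flip, and so determine $Y_j$. Thus both diagrams hold.

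Given $L=(*,\ldots,*)$, the vector $U$ is equally likely to be $\zero$ or $\one$, and $Y=1-U_1$. So $Y\cip U_1\mid L$ fails. Let the binary action $A$ equal $U_1$ with probability $2/3$ under $o$, and be $0$ under $e$. The standing conditions hold. But, given this value of $L$ and $A=0$, the probability that $Y=1$ is $2/3$ under $o$ and $1/2$ under $e$.

Conversely, suppose $\cF$ is passable, and take any model of the two diagrams. The distribution of $(U,L)$ does not depend on the regime, so stability holds for the $L_j$. By $\mathcal D$, the distribution of $Y_j$ given its past is a function $q_j(z)$ of the possible value $z$ of $(U,L)$, and depends only on $z_{Q_j}$.

We claim that $q_j(z)=q_j(z')$ whenever $z$ and $z'$ agree on some $Q_i$ with $i\le j$. For $i<j$, induction gives $q_{j-1}(z)=q_{j-1}(z')$. So $z$ and $z'$ extend to possible histories with the same value of $Y_{j-1}$, and the claim follows from $\mathcal D'$.

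Write $q=q_r$. Suppose $(u,l)$ and $(u,l')$ are possible. The $L_j$ are independent given $U$, so $(u,l_1,l'_2,\ldots,l'_r)$ is possible too. It agrees with the first on $Q_1$ and with the second on $Q_2$. Hence $q$ is a function of $u$ alone.

Now let $(u^0,l)$ and $(u^1,l)$ be possible, and for $\eps\in\{0,1\}^m$ put $u^\eps=(u_i^{\eps_i})$. This is possible because the $U_i$ are independent. If $\eps$ and $\eps'$ differ by a flip of $F_j$, then $u^\eps$ and $u^{\eps'}$ agree outside $F_j$, and both are compatible with $L_j=l_j$. So $q(u^\eps)=q(u^{\eps'})$. Following a sequence of flips from $\zero$ to $\one$, we obtain $q(u^0)=q(u^1)$. Thus $q$ is also a function of $l$ alone, and both conclusions follow.
\end{proof}

For instance, the family $\{1,2\},\{3,4\},\{2,3\},\{2,5\},\{3,6\}$ is passable, by flipping in that order. The third flip undoes part of the first two. The need for such backtracking is what makes the general problem hard.

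\subsection{Complexity}

\begin{theorem}\label{thm:pspace}
\mbox{}
\begin{enumerate}
\item[(a)] Entailment can be decided in polynomial space if $\Sigma$ has no domination assumptions. The same holds if $\cS=\{o,e\}$ and the domination assumptions are exactly extended positivity.
\item[(b)] It is PSPACE-complete to decide whether simple stability follows from the standing conditions and two IDs with a common ordering, even with only one action.
\item[(c)] It is PSPACE-complete to decide whether a conditional independence follows from two Bayesian networks with a common ordering.
\end{enumerate}
\end{theorem}

\begin{proof}
Hardness in (b) and (c) follows from Lemmas~\ref{lem:flip} and~\ref{lem:hard}, so it remains to prove (a).

We first give short names to the formal histories. Without domination assumptions, each is the beginning of a run, and can be named by $(s,\eps)$.

Under extended positivity, $\cH_e^v\subseteq\cH_o^v$ by induction. If some equality assumption at $v$ involves both regimes, then $(e,h)$ and $(o,h)$ share a cell, and all arrows are loops. If none does, each cell belongs to one regime, and all arrows lead from $e$ to $o$. In either case a formal history under $e$ is the beginning of a run. A formal history under $o$ can be named by giving, at each level, a bit and possibly the name of a formal situation under $e$ from whose cell the token is taken. This needs $O(n^2)$ bits. A token is named by a formal situation and a bit.

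At each level consider the following questions, in order:
\begin{enumerate}
\item Do two formal situations share a cell?
\item Is a given token available at a given cell?
\item Do two tokens define the same symbol?
\item Is a given name of a formal history valid?
\end{enumerate}
Each is an exhaustive search over names, or a reachability problem in a graph on names, whose individual steps are settled by earlier questions at this or a lower level. By the method of Savitch (1970), each therefore needs only polynomial space beyond that used by its subroutines. The depth of the recursion is $O(n)$. Finally we test each $\eps$ in turn, reusing space.
\end{proof}

Unless $\mathrm{NP}=\mathrm{PSPACE}$, it follows that no calculus with efficiently checkable steps, graphical or algebraic, can give a polynomially long derivation of every valid instance of stability.

\section{Discussion}

\subsection{What has been shown?}

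The arguments of Robins, of DD, and of Dawid and Constantinou each give sufficient conditions for stability. Theorem~\ref{thm:main} gives a condition that is also necessary, for every list of sequential assumptions. It treats positivity and regime-specific statements on the same footing as conditional independence. When the condition fails, it supplies a counterexample.

For the theory of Bayesian networks, the result fills the gap between two known cases. Implication from one network is decided by $d$-separation, and implication from two arbitrary networks is undecidable. For two or more networks with a common ordering it is PSPACE-complete.

\subsection{Identifiability}

For a single causal diagram, Tian (2008) gave a test for the identifiability of dynamic strategies, and Shpitser and Sherman (2018) proved it complete for unrestricted strategies. Dawid and Didelez (2008) showed that, when strategies may use the whole observed past, their own graphical check reduces to simple stability. Theorem~\ref{thm:ident} covers lists of assumptions that no diagram represents, and its necessity part applies to every method of identification.

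It does require that each assumption condition on the whole observed past. Without this, consequences may be identifiable although stability fails (DD, \S8). Theorem~\ref{thm:main} then still decides stability, but we have not characterized identifiability.

\subsection{Other problems}

Entailment here means validity for all state spaces. More may follow if, for example, some variables are known to be binary. We have also not treated assumptions that marginalize over part of the past, although conclusions of that kind are allowed. Lastly, with general domination assumptions our bound on the size of the canonical model is only doubly exponential, and we do not know whether polynomial space still suffices.

\appendix
\section{A lemma on flips}

A \emph{length-preserving Thue system} consists of a finite alphabet $\Delta$ and finitely many \emph{rules} $\{\alpha,\alpha'\}$, where $\alpha\neq\alpha'$ are words of equal length. Two words are \emph{equivalent} if one can be turned into the other by repeatedly replacing an occurrence of one word of a rule by the other. There is a fixed such system for which deciding equivalence is PSPACE-complete (Bauer and Otto, 1984; see also Wrochna, 2018).

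\begin{lemma}\label{lem:hard}
It is PSPACE-hard to decide whether a family $\cF$ is passable.
\end{lemma}

\begin{proof}
Let $w_0,w_1$ be words of the same length $d$. A \emph{placement} $\rho$ is a rule together with a position $i$ at which it fits into a word of length $d$. We may suppose that $|\Delta|\ge2$ and that there is at least one placement.

The ground set consists of a \emph{switch} $g$, a \emph{lock} $\ell_\rho$ for each placement, a further lock $\ell_*$, and the set $T=\{1,\ldots,d\}\times\Delta$. Write $T(\alpha,i)\subseteq T$ for the pairs that spell out $\alpha$ from position $i$, and $T(w)=T(w,1)$. For each placement $\rho=(\{\alpha,\alpha'\},i)$, the family $\cF$ contains the two \emph{rule sets}
\[
\{g,\ell_\rho\}\cup T(\alpha,i),\qquad \{g,\ell_\rho\}\cup T(\alpha',i).
\]
It also contains
\[
G_0=\{g\}\cup\{\text{all locks}\}\cup T(w_0),\qquad
G_1=\{g,\ell_*\}\cup T(w_1),\qquad
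G_2=\{g,\ell_*\}\cup T.
\]
This family has polynomial size and covers the ground set. It is connected, since every member contains $g$.

Identify a vector with its set of ones. From a set without $g$, a flip adds a disjoint member of $\cF$. From a set with $g$, a flip removes a member that the set contains. Encode a word $w$ as $c(w)=T\setminus T(w)$. The flips possible from $c(w)$ are as follows.
\begin{itemize}
\item Add a rule set whose word occurs in $w$ at the stated position. The resulting \emph{intermediate} set has just one lock. So the next flip either returns to $c(w)$, or leads to $c(w')$, where $w'$ is the rewritten word; both are possible.
\item If $w=w_0$, add $G_0$, reaching $\one$.
\item If $w=w_1$, add $G_1$, reaching the set $G_2$.
\end{itemize}
The only neighbours of the set $G_2$ are $c(w_1)$ and $\zero$. If $w_0$ and $w_1$ are equivalent, we can therefore pass from $\zero$ through $G_2$, $c(w_1)$ and $c(w_0)$ to $\one$.

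Suppose they are not equivalent. Let $E_j$ consist of the codes of the words equivalent to $w_j$, together with the associated intermediate sets. The only flip out of $E_1$ leads to $G_2$, and the only flip out of $E_0$ leads to $\one$. Let $\overline{E_0}$ be the collection of complements of members of $E_0$. Flips commute with complementation, so the only flip out of $\overline{E_0}$ leads to $\zero$.

The neighbours of $\zero$ are the members of $\cF$. Among these, $G_0$ is the complement of $c(w_0)$, and so lies in $\overline{E_0}$. The rule sets and $G_1$ contain no other member of $\cF$, so their only neighbour is $\zero$. Hence
\[
\{\zero\}\cup\cF\cup E_1\cup\overline{E_0}
\]
is closed under flips. It does not contain $\one$, so $\cF$ is not passable.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

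\hspace*{-1.5em}Bauer, G. and Otto, F. (1984). Finite complete rewriting systems and the complexity of the word problem. \emph{Acta Informatica} \textbf{21}, 521--540.

Constantinou, P. and Dawid, A.~P. (2017). Extended conditional independence and applications in causal inference. \emph{Annals of Statistics} \textbf{45}, 2618--2653.

Dawid, A.~P. (1979). Conditional independence in statistical theory. \emph{Journal of the Royal Statistical Society, Series B} \textbf{41}, 1--31.

Dawid, A.~P. and Constantinou, P. (2014). A formal treatment of sequential ignorability. \emph{Statistics in Biosciences} \textbf{6}, 166--188. arXiv:1307.1077.

Dawid, A.~P. and Didelez, V. (2008). Identifying optimal sequential decisions. \emph{Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence}. arXiv:1206.3245.

Dawid, A.~P. and Didelez, V. (2010). Identifying the consequences of dynamic treatment strategies: A decision-theoretic overview. \emph{Statistics Surveys} \textbf{4}, 184--231. arXiv:1010.3425.

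Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. \emph{Annals of Statistics} \textbf{21}, 2001--2021.

Geiger, D., Verma, T. and Pearl, J. (1990). Identifying independence in Bayesian networks. \emph{Networks} \textbf{20}, 507--534.

K\"uhne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Lauritzen, S.~L., Dawid, A.~P., Larsen, B.~N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. \emph{Networks} \textbf{20}, 491--505.

Li, C.~T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. \emph{IEEE Transactions on Information Theory} \textbf{69}, 3493--3510.

Li, C.~T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

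Maier, D., Mendelzon, A.~O. and Sagiv, Y. (1979). Testing implications of data dependencies. \emph{ACM Transactions on Database Systems} \textbf{4}, 455--469.

Robins, J.~M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} \textbf{7}, 1393--1512.

Robins, J.~M. (1997). Causal inference from complex longitudinal data. In \emph{Latent Variable Modeling and Applications to Causality} (M.~Berkane, ed.), 69--117. Springer.

Savitch, W.~J. (1970). Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} \textbf{4}, 177--192.

Shpitser, I. and Sherman, E. (2018). Identification of personalized effects associated with causal pathways. \emph{Proceedings of the 34th Conference on Uncertainty in Artificial Intelligence}.

Smith, J.~Q. and Anderson, P.~E. (2008). Conditional independence and chain event graphs. \emph{Artificial Intelligence} \textbf{172}, 42--68.

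Tian, J. (2008). Identifying dynamic sequential plans. \emph{Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence}. arXiv:1206.3292.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Communications in Mathematical Physics} \textbf{152}, 161--166.

Wrochna, M. (2018). Reconfiguration in bounded bandwidth and tree-depth. \emph{Journal of Computer and System Sciences} \textbf{93}, 1--10.

\endgroup
\end{document}
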